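# Minimax Rates for Tuned Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods are usually proved inferior to wavelet shrinkage or neural networks by a lower bound for estimators that are linear in the responses. Such a bound no longer applies once a hyperparameter is chosen from the data. We determine how much can be gained by choosing, in any way, among $k$ arbitrary linear estimators. For every convex class of regression functions we prove a lower bound in terms of Kolmogorov widths and $\log k$. For uniformly bounded classes, it shows that tuning reduces the worst-case risk by a factor of order at most $\log(ek)$. For Besov balls and shallow ReLU networks we obtain the rate for all sample sizes and all $k$, up to constants, and independent random candidates attain it. The lower bounds extend to kernel learning, to hierarchical Gaussian process priors and, over Besov balls, to ensembles of tuned estimators. Counterexamples show the role of the assumptions.

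## 1 Introduction

Linear estimators are regression methods whose output depends linearly on the responses. They include kernel ridge regression, Gaussian process regression, splines, nearest neighbors, and trees whose partitions ignore the responses. Although they are optimal over classical smoothness classes, they lose a power of the sample size when the smoothness varies in space (Donoho and Johnstone, 1998).

This loss has become a standard way to separate learning methods. Sadhanala et al. (2016) establish it for total variation classes. Suzuki (2019) and Hayakawa and Suzuki (2020) use it to separate deep networks from kernel methods, and Parhi and Nowak (2023) do so for shallow ReLU networks. Giordano et al. (2022) and Agapiou and Wang (2024) obtain corresponding limits for Gaussian priors. All these lower bounds concern an estimator or prior that is fixed before the responses are seen. In practice, bandwidths, penalties and kernels are fitted to the responses, and the result is not linear. The distinction can matter: a cross-validated bandwidth matrix changes the exponent of the rate in index models (Conn and Li, 2019). The existing bounds therefore leave open whether the separations survive tuning, and how much tuning removes them.

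This paper answers both questions for convex classes. Its contributions are of two kinds. *(i)* We prove one lower bound that holds for every convex class, every collection of $k$ linear estimators and every selection rule. Consequently, a polynomial separation over a bounded convex class survives any search over $\exp(n^{o(1)})$ candidates. We also treat continuous families of kernels. *(ii)* We prove matching upper bounds, up to a logarithm for convex hulls of dictionaries, and up to constants for Besov balls and shallow ReLU networks. For the latter class in dimension $d$, the best possible risk is of order
$$
n^{-\frac{3}{d+3}}(\log ek)^{-\frac{d}{d+3}}+n^{-\frac{d+3}{2d+3}}.
$$

Section 2 defines the estimators. Section 3 states the main results and compares them with earlier work, and Section 4 contains the underlying error bounds. Section 5 gives counterexamples. The proofs for Sections 3 and 4 are in Section 6, and Section 7 concludes.

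## 2 Preliminaries

### 2.1 Notations

Let $\mu$ be a probability measure on $\mathcal X$ such that $H=L_2(\mu)$ is separable. We write $\|\cdot\|$ for its norm and for operator norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $|\cdot|$ for the Euclidean norm. For $n\ge2$ and $\sigma>0$ we observe
$$
Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,
$$
where the $X_i\sim\mu$ and $\xi_i\sim N(0,1)$ are all independent. The function $f$ belongs to a nonempty class $\mathcal F$ that is bounded in $H$. An estimator may also use an independent random seed $Z$.

The letters $c,C$ denote positive universal constants. Constants hidden in $\lesssim$ and $\asymp$ may depend on $\sigma$ and on the class, but not on $n$, $k$ or the parameter $\kappa$ below. We put $L_k=\log(ek)$.

### 2.2 Linear Estimators and Widths

A *linear estimator* has the form $u+AY$, where $u\in H$ and the linear map $A:\mathbb R^n\to H$ are measurable functions of $(X,Z)$. The Kolmogorov width of $\mathcal F$ is
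$$
d_m=\inf_{\dim V\le m}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,V),
$$
where $V$ ranges over affine subspaces of $H$. Our bounds are expressed through
$$
\Lambda(L)=\inf_{m\in\{0,1,\dots\}}\Big\{\frac{d_m^2}{\min\{m+1,L\}}+\frac{\sigma^2m}{n}\Big\},\qquad L\ge1. \tag{2.1}
$$
This function is nonincreasing, and $\Lambda(tL)\ge\Lambda(L)/t$ for $t\ge1$.

### 2.3 Tuned Estimators and Their Ensembles

A *$k$-tuned estimator* is $\hat f_{\hat\jmath}$, where $\hat f_1,\dots,\hat f_k$ are linear estimators and $\hat\jmath$ is any measurable function of $(X,Y,Z)$. Grid search, random search and early stopping of a linear iteration are examples. Define
$$
\mathcal R_k=\inf_{\hat f\ k\text{-tuned}}\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2 .
$$
Thus $\mathcal R_1$ is the linear minimax risk. The sequence $\mathcal R_k$ is nonincreasing and is bounded below by the minimax risk $\mathcal R_\infty$ over all estimators.

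For $\kappa\ge1$, a *$(k,\kappa)$-ensemble* is an estimator
$$
\hat f=\mathbb E_Z\sum_{j=1}^k w_j(X,Y,Z)\,A_j(X,Z)Y,\qquad \sum_{j=1}^k|w_j|\le1,
$$
such that, on an event determined by $X$ of probability at least $3/4$, we have $\|A_j\|\le\kappa/\sqrt n$ for all $j$ and $Z$. This covers stacking with convex weights, as well as the average of infinitely many separately tuned estimators. By Jensen's inequality, averaging only finitely many independent seeds cannot lower the risk.

## 3 Main Results and Statements

We list the assumptions and give the general bounds. We then derive exact rates, and extend the lower bounds to learned kernels and ensembles.

### 3.1 Fundamental Assumptions

**Assumption 3.1.** The class $\mathcal F$ is convex.

**Assumption 3.2.** All $f\in\mathcal F$ satisfy $\sup_x|f(x)|\le B$. We write $\bar\sigma^2=B^2+\sigma^2$.

For the next assumption, fix an orthonormal basis $(\psi_{i\nu})$ of periodized compactly supported wavelets on $[0,1]^d$. We use three standard properties. Level $i\ge0$ has $\lesssim2^{id}$ members, $\gtrsim2^{id}$ of them have disjoint supports, and $\sum_\nu|\psi_{i\nu}|\lesssim2^{id/2}$.

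**Assumption 3.3.** One of the following holds.

(a) *Besov ball.* The measure $\mu$ is uniform on $[0,1]^d$, $0<p<2$ and $s>d/p$. With $\gamma=s+d/2-d/p$ and $\tau=2/p-1$,
$$
\mathcal F=\Big\{\sum_{i,\nu}\theta_{i\nu}\psi_{i\nu}:\ \Big(\sum_\nu|\theta_{i\nu}|^p\Big)^{1/p}\le2^{-i\gamma}\text{ for all }i\Big\}.
$$

(b) *Shallow ReLU networks.* The measure $\mu$ is uniform on the unit ball of $\mathbb R^d$, and $\mathcal F$ is the convex hull of the functions $\pm(w\cdot x+b)_+$ with $|w|=1$ and $|b|\le1$. Here we put $\gamma=3/2$, $\tau=1$ and $s=(d+3)/2$.

Both classes satisfy Assumption 3.2, and in both cases $2s=2\gamma+\tau d$.

### 3.2 Bounds for General Convex Classes

**Theorem 3.1.** *Under Assumption 3.1, for every $k$-tuned estimator $\hat f$ there is an $f\in\mathcal F$ with*
$$
\mathrm P\big(\|\hat f-f\|^2\ge c\,\Lambda(L_k)\big)\ge\tfrac12 .
$$

The next theorem compares this bound with the linear minimax risk and gives a converse.

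**Theorem 3.2.** *Under Assumptions 3.1 and 3.2,*
$$
\mathcal R_k\ \ge\ c\,\frac{\sigma^2}{\bar\sigma^2}\cdot\frac{\mathcal R_1}{\log(ek)}. \tag{3.1}
$$
*Suppose also that $\mathcal F$ is the convex hull of a set that is covered by $M$ balls of radius $\sigma/\sqrt n$ with centers in that set. Then*
$$
c\,\Lambda(L_k)\le\mathcal R_k\le C\,\frac{\bar\sigma^2}{\sigma^2}\log(eM)\,\Lambda(L_k).
$$

For dictionaries with polynomial covering numbers, (2.1) therefore determines $\mathcal R_k$ within a factor of order $\log n$, simultaneously for all $k$.

### 3.3 Learning Rates for Besov Balls and ReLU Networks

For $L\ge1$, define
$$
\rho(L)=n^{-\frac{2\gamma}{2\gamma+d}}\,L^{-\frac{\tau d}{2\gamma+d}}+n^{-\frac{2s}{2s+d}}.
$$

**Theorem 3.3.** *Under Assumption 3.3, $\mathcal R_k\asymp\rho(L_k)$ for all $n\ge2$ and $k\ge1$. The rate is attained by drawing at most $k$ independent, identically distributed random subspaces and selecting one of their projection estimators on held-out data.*

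In particular, tuning attains the minimax rate if and only if $\log(ek)\gtrsim n^{d/(2s+d)}$.

**Example 3.1.** For shallow ReLU networks, an optimal search over $k=n$ candidates improves the linear rate $n^{-3/(d+3)}$ by exactly the order $(\log n)^{d/(d+3)}$. For $d>3$, reaching even the dimension-free rate $n^{-1/2}$ requires $\log k\gtrsim n^{(d-3)/(2d)}$.

### 3.4 Lower Bounds for Learned Kernels

Let $\mathcal K$ be a family of measurable positive semidefinite kernels with $|K|\le1$. Assume that it has pseudo-dimension at most $q\ge1$ as a class of functions on $\mathcal X^2$. For measurability, assume that every member is a pointwise limit of a sequence from one countable subfamily. Convex combinations of $q$ kernels form such a family. So do Gaussian kernels with an arbitrary bandwidth matrix, with $q=d(d+1)/2$ (Srebro and Ben-David, 2006).

Kernel ridge regression is $\hat f_{K,\lambda}=\sum_i\alpha_iK(\cdot,X_i)$, where $\alpha=(\mathbf K+\lambda I)^{-1}Y$ and $\mathbf K$ is the kernel matrix.

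**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold, let $d_0^2\ge\sigma^2/n$ and $0<\lambda_0\le1$, and put $L=q\log\big(2n\bar\sigma^2/(\sigma^2\lambda_0)\big)$.*

*(i) For every data-driven choice of $\hat K\in\mathcal K$ and $\hat\lambda\ge\lambda_0$, some $f\in\mathcal F$ satisfies*
$$
\mathrm P\big(\|\hat f_{\hat K,\hat\lambda}-f\|^2\ge c\Lambda(L)\big)\ge\tfrac14 .
$$

*(ii) Let a prior $\Pi$ draw $(K,\lambda)$ from any distribution on $\mathcal K\times[\lambda_0,\infty)$, and then draw $g$ from a measurable centered Gaussian process with covariance $\sigma^2K/\lambda$. Then some $f\in\mathcal F$ satisfies*
$$
\mathbb E\,\Pi\big(\|g-f\|^2\ge c\Lambda(L)\mid X,Y\big)\ge\tfrac18 .
$$

If $1/\lambda_0$ is polynomial in $n$, the squared error and the squared posterior contraction rate are thus at least of order $\mathcal R_1/(q\log n)$. Over shallow ReLU networks, the minimax rate requires $q\gtrsim n^{d/(2d+3)}/\log n$.

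### 3.5 Lower Bounds for Ensembles

An ensemble can make infinitely many choices based on the responses, so Theorem 3.1 does not apply to it. Over Besov balls, the same limit nevertheless holds.

**Theorem 3.5.** *Under Assumption 3.3(a), every $(k,\kappa)$-ensemble satisfies*
$$
\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2\gtrsim\rho(\kappa^2L_k).
$$

For a histogram that predicts zero on empty cells, $n\|A\|^2$ is the largest ratio of expected to observed count over the nonempty cells. By the relative Vapnik–Chervonenkis inequality, $\kappa^2\asymp\log n$ is admissible for all partitions into boxes at once. Suppose that each tree of a regression forest is selected from polynomially many such partitions, all generated without the responses. Then no number of trees improves the linear exponent.

### 3.6 Comments and Discussions

The two ends of Theorem 3.3 are known. For $k=1$ it gives the linear rates of Donoho and Johnstone (1998) and Parhi and Nowak (2023). The link between linear risk and widths goes back at least to Donoho et al. (1990). At the other end, Birgé and Massart (2000) approximate Besov balls optimally with $e^{O(m)}$ spaces of dimension $m$. Temlyakov (1998) introduced the widths of such collections of spaces and proved lower bounds for exponentially large collections. To our knowledge, the intermediate rates and the lower bound for arbitrary tuned linear estimators are new.

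Oracle inequalities for selecting a linear estimator, such as those of Arlot and Bach (2009) and Baraud et al. (2014), bound the price of finding the best candidate. Our results bound how good that candidate can be. Indeed, Proposition 4.5 below applies even to a selection rule that knows $f$.

The proof of Theorem 3.1 uses the distribution of the design only through $\mathbb E\sum_ih(X_i)^2=n\|h\|^2$. It therefore also covers fixed designs with the empirical norm. Our upper bounds treat $\mu$ as known.

## 4 Error Analysis

We bound the approximation error and the sample error separately, and then give three lower bounds for the total error.

### 4.1 Bounding the Approximation Error Term

Under Assumption 3.3, put
$$
m_0=n^{\frac d{2s+d}},\qquad L'=\min\{L,m_0\},\qquad m_*=m_*(L)=\big(n/L'^{\,\tau}\big)^{\frac d{2\gamma+d}}.
$$
Since $2s=2\gamma+\tau d$, we have $m_*\ge m_0$, with equality when $L\ge m_0$. Moreover,
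$$
m_*^{-2\gamma/d}L'^{-\tau}=m_*/n\asymp\rho(L). \tag{4.1}
$$

**Proposition 4.1.** *Let Assumption 3.3 hold and let $L=L_k$. There is a family $\mathcal V$ of at most $\sqrt k$ subspaces, each of dimension $\lesssim m_*$, such that all $f\in\mathcal F$ satisfy*
$$
\min_{V\in\mathcal V}\operatorname{dist}(f,V)^2\lesssim\rho(L),\qquad \max_{V\in\mathcal V}\operatorname{dist}(f,V)^2\lesssim L^\tau\rho(L).
$$

In the other direction, a large width forces the class to contain many well-separated directions.

**Lemma 4.2.** *If $d_m>0$, there are an integer $r$ with $(m+1)/16\le r\le m+1$ and functions $g_i,h_i\in\mathcal F$ such that*
$$
\Big\|\sum_{i=1}^rt_i(g_i-h_i)\Big\|\ge\frac{d_m}8|t|\qquad\text{for all }t\in\mathbb R^r.
$$

The following bound is due to Siegel and Xu (2024). We include a short proof for our normalization.

**Lemma 4.3.** *Under Assumption 3.3(b), $d_m^2\gtrsim(m+1)^{-3/d}$.*

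### 4.2 Bounding the Sample Error Term

**Proposition 4.4.** *Let Assumption 3.2 hold. Let $V_1,\dots,V_k$ be affine subspaces of dimension at most $m$, possibly depending on $Z$. There is a $k$-tuned estimator such that all $f\in\mathcal F$ satisfy*
$$
\mathbb E\|\hat f-f\|^2\le C\Big(\mathbb E\min_j\operatorname{dist}(f,V_j)^2+\bar\sigma^2\,\frac{m+\log k}n\Big).
$$

### 4.3 Bounding the Total Error from Below

Throughout this subsection, $\varphi_1,\dots,\varphi_r$ are square-integrable functions such that $\Phi t=\sum_it_i\varphi_i$ satisfies
$$
\|\Phi t\|\ge|t|\qquad\text{for all }t\in\mathbb R^r. \tag{4.2}
$$
Let $W$ be their span, with the norm of $H$. Define $T:W\to\mathbb R^n$ by $Th=(h(X_i))_{i\le n}$.

When $\ell$ divides $r$, split $\{1,\dots,r\}$ into $\ell$ groups of equal size. A *transversal* $S$ contains one index from each group. Let $\Theta_S$ be the set of vectors with entries $\pm1$ on $S$ and zero elsewhere. The *sparse prior* draws $S$ uniformly and then $\theta$ uniformly from $\Theta_S$. Put $c_0=2^{-19}$, and let $a>0$.

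**Proposition 4.5.** *Let $\ell\ge128L_k$ divide $r$. Suppose that for each transversal $S$ there is a function $g_S$ with $g_S+a\Phi\Theta_S\subset\mathcal F$. For any $k$ linear estimators, some $f\in\mathcal F$ satisfies*
$$
\mathrm P\Big(\min_j\|\hat f_j-f\|^2\ge c_0\min\{a^2\ell,\ \sigma^2r/n\}\Big)\ge\tfrac12 .
$$

The noise term involves the full dimension $r$, although only $\ell$ coordinates are active. When $k$ is too large for this proposition, we use a bound for all estimators.

**Lemma 4.6.** *Suppose that $g+a\Phi([-1,1]^r)\subset\mathcal F$. For any estimator, some $f\in\mathcal F$ satisfies*
$$
\mathrm P\big(\|\hat f-f\|^2\ge c_0\min\{a^2r,\ \sigma^2r/n\}\big)\ge\tfrac12 .
$$

**Proposition 4.7.** *There is a universal $C_1\ge1$ with the following property. Let the $\varphi_i$ be orthonormal, let $\ell\ge C_1\kappa^2L_k$ divide $r$, and let $a^2\ell=\sigma^2r/n$. Suppose that $a\Phi\Theta_S\subset\mathcal F$ for all $S$ and that $\mathrm P(\|T\|\le2\sqrt n)\ge1/2$. Then every $(k,\kappa)$-ensemble has worst-case risk at least $\sigma^2r/(80n)$.*

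## 5 Counterexamples

We first show that (3.1) fails without convexity. Let $\mu$ be uniform on $[0,1]$ and let $\mathcal F=\{\mathbf 1_{[0,t]}:0\le t\le1\}$.

The indicators of $N=2(m+1)$ consecutive intervals of length $1/N$ are orthogonal differences of members of $\mathcal F$. Their squared distances to any $m$-dimensional linear space sum to at least $(N-m)/N\ge1/2$. Hence $4Nd_m^2\ge1/2$. The risk of a linear estimator is convex in $f$, so $\mathcal F$ and its convex hull have the same $\mathcal R_1$. Applying Theorem 3.1 to the hull gives $\mathcal R_1\gtrsim n^{-1/2}$.

On the other hand, Proposition 4.4 with the $n$ singletons $V_j=\{\mathbf 1_{[0,j/n]}\}$ gives $\mathcal R_n\lesssim(\log n)/n$. A polynomial separation over a nonconvex class can therefore disappear under a one-dimensional grid search.

The norm bound in the definition of an ensemble is needed as well. Let $Z$ pick one of the first $N$ wavelets uniformly. Take the two candidates $0$ and $N\hat\theta_Z\psi_Z$, where $\hat\theta_Z$ is the empirical coefficient, and choose the second when $|\hat\theta_Z|$ exceeds a threshold. The average over $Z$ is exactly the hard thresholding estimator, which is not limited to the linear rate, although $k=2$.

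## 6 Proofs

We will use the following bound for a standard Gaussian vector $G$ in $\mathbb R^j$:
$$
\sup_v\mathrm P\big(|G-v|^2\le\eta j\big)\le(e\eta)^{j/2},\qquad\eta>0. \tag{6.1}
$$
It holds because the density is at most $(2\pi)^{-j/2}$ and the unit ball has volume at most $(2\pi e/j)^{j/2}$.

**Proof of Proposition 4.1.** We first find collections $\mathcal U_i$, $i\ge0$, each consisting of $\lesssim2^{id}$ subspaces of dimension at most $d+1$. Every $f\in\mathcal F$ will decompose as $\sum_if_i$, with $f_i$ in the span of $\mathcal U_i$, so that the following holds. For any division of $\mathcal U_i$ into blocks and any integer $\ell\ge0$, there are at most $\ell$ blocks whose span $U$ satisfies
$$
\operatorname{dist}(f_i,U)^2\lesssim2^{-2i\gamma}(\ell+1)^{-\tau}. \tag{6.2}
$$

In case (a), let $\mathcal U_i$ consist of the lines spanned by the wavelets of level $i$. Let $a_1\ge a_2\ge\cdots$ be the $\ell_p$ norms of the coefficient blocks. Since $p<2$, keeping the first $\ell$ blocks leaves a squared error of at most
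$$
\sum_{j>\ell}a_j^2\le a_{\ell+1}^{2-p}\sum_ja_j^p\le2^{-2i\gamma}(\ell+1)^{-\tau}.
$$

In case (b), we use a multiscale decomposition like that of Siegel and Xu (2024). Take a maximal $2^{-i}$-separated subset of the $d$-dimensional set of parameters $(w,b)$. For $g=(w\cdot x+b)_+$, let $H_i$ be the positive half-space of the nearest net point. Put $g^i=(w\cdot x+b)\mathbf 1_{H_i}$ and $g^{-1}=0$. The functions $g^i$ and $g$ differ only where $|w\cdot x+b|\le\sqrt2\,2^{-i}$. Thus $g^i\to g$ and $\|g^i-g^{i-1}\|^2\lesssim2^{-3i}$.

Each increment $g^i-g^{i-1}$ lies in a space of dimension at most $d+1$ determined by two neighboring net points, or by one if $i=0$. There are $\lesssim2^{id}$ such spaces, and they form $\mathcal U_i$. Now $f_i$ is a convex combination of signed increments. For $\ell\ge1$, the average of $\ell$ increments sampled from this combination has expected squared error $\lesssim2^{-3i}/\ell$. This is Maurey's argument (Pisier, 1981). The sample meets at most $\ell$ blocks, which proves (6.2). The case $\ell=0$ follows from the bound on the increments.

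We next distribute a budget over the levels, as in Birgé and Massart (2000), but we select whole blocks. Let $J$ be minimal with $2^{Jd}\ge m_*$, and put
$$
\ell_h=\Big\lfloor\frac{L'}{8(d+1)(1+h)^3}\Big\rfloor,\qquad h\ge0 .
$$
When $\ell_h\ge1$, divide $\mathcal U_{J+h}$ as evenly as possible into $\ell_h2^{h(d+1)}$ blocks, some possibly empty. A member of $\mathcal V$ is the span of all levels below $J$ together with $\ell_h$ blocks from each level $J+h$. Its dimension is
$$
\lesssim2^{Jd}+\sum_h\big(2^{Jd-h}+\ell_h\big)\lesssim m_*.
$$
The inequality $\binom N\ell\le(eN/\ell)^\ell$ gives
$$
\log|\mathcal V|\le\sum_h\ell_h\big(1+h(d+1)\big)\le L/4 .
$$
If $\ell_0=0$, then $|\mathcal V|=1$. Otherwise $L\ge2$, so $L/4\le\frac12\log k$. In both cases $|\mathcal V|\le\sqrt k$.

By (6.2), the best member of $\mathcal V$ satisfies
$$
\operatorname{dist}(f,V)\lesssim\sum_h2^{-(J+h)\gamma}(1+h)^{3\tau/2}L'^{-\tau/2}\lesssim m_*^{-\gamma/d}L'^{-\tau/2}.
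$$
By (6.2) with $\ell=0$, every member satisfies $\operatorname{dist}(f,V)\lesssim m_*^{-\gamma/d}$. Both claims now follow from (4.1). ∎

**Proof of Lemma 4.2.** Put $N=m+1$. The supremum of the $N$-dimensional volumes spanned by $N$ elements of $\mathcal F-\mathcal F$ is finite and positive. Choose $v_1,\dots,v_N$ attaining at least half of it. Let $E_i$ be the span of the $v_j$ with $j\ne i$.

For a fixed $f_0\in\mathcal F$, the definition of $d_m$ gives $\sup_f\operatorname{dist}(f-f_0,E_i)\ge d_m$. Replacing $v_i$ by $f-f_0$ can at most double the volume, so $\operatorname{dist}(v_i,E_i)\ge d_m/2$. If $N<16$, we take $r=1$ and are done.

Otherwise, the Gram matrix $\Gamma$ of the $v_i$ satisfies
$$
\operatorname{tr}\Gamma^{-1}=\sum_i\operatorname{dist}(v_i,E_i)^{-2}\le4N/d_m^2 .
$$
Hence $\Gamma\succeq(d_m^2/8)P$ for an orthogonal projection $P$ of rank at least $N/2$.

We use the restricted invertibility theorem of Spielman and Srivastava (2012). For every nonzero $N\times N$ matrix $P$, it provides a set of at least $\lfloor\|P\|_{\rm HS}^2/(4\|P\|^2)\rfloor$ indices such that $|Pt|^2\ge\|P\|_{\rm HS}^2|t|^2/(4N)$ for all $t$ supported on that set. In our case the set has at least $\lfloor N/8\rfloor\ge N/16$ elements, and $t^\top\Gamma t\ge d_m^2|t|^2/64$ for these $t$. ∎

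**Proof of Lemma 4.3.** Draw $(w,b)$ uniformly and let $g=(w\cdot x+b)_+$. If $v$ is smooth and supported inside the ball, then $\int g\,\Delta v$ is the integral of $v$ over the hyperplane $\{w\cdot x+b=0\}$. The Fourier slice theorem and Plancherel's identity give
$$
\mathbb E\langle g,\Delta v\rangle^2\asymp\int|\hat v(\omega)|^2|\omega|^{1-d}\,d\omega .
$$
Let $v$ range over the span of $2(m+1)$ disjointly supported translates of a fixed smooth bump rescaled to width $1/R$, where $R\asymp(m+1)^{1/d}$. Then $\|\Delta v\|\asymp R^2\|v\|$. By Markov's inequality, half of the mass of $|\hat v|^2$ lies in a ball of radius $\lesssim R$. Therefore
$$
\mathbb E\langle g,\Delta v\rangle^2\gtrsim R^{1-d}\|v\|^2\gtrsim R^{-d-3}\|\Delta v\|^2 .
$$
Given an affine space $V$ of dimension at most $m$, there are $m+1$ orthonormal functions of the form $\Delta v$ that are orthogonal to its linear span. By Bessel's inequality, $\mathbb E\operatorname{dist}(g,V)^2\gtrsim(m+1)R^{-d-3}\asymp(m+1)^{-3/d}$. ∎

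**Proof of Proposition 4.4.** We combine minimum distance selection (Devroye and Lugosi, 2001) with the median of means (Nemirovski and Yudin, 1983). Condition on $Z$. Write $V_j=u_j+E_j$ with $u_j\perp E_j$, and fix an orthonormal basis of $E_j$. Estimate each coefficient $\langle f,e\rangle$ by averaging $Y_ie(X_i)$ over the first $\lfloor n/2\rfloor$ observations. Since $\mathbb E\,Y_i^2e(X_i)^2\le\bar\sigma^2$, this yields linear estimators with
$$
\mathbb E\|\hat f_j-f\|^2\le\operatorname{dist}(f,V_j)^2+3\bar\sigma^2m/n. \tag{6.3}
$$
This settles $k=1$.

For $k\ge2$, condition also on these observations. Let $U$ be the set of normalized nonzero differences $\hat f_i-\hat f_j$. If $U$ is empty, there is nothing to select. Split the remaining observations into $N=\lceil2\log k\rceil+4$ groups of size at least $n/(4N)$. For $u\in U$, let $M(u)$ be the median of the group averages of $Y_iu(X_i)$, and put $D=\max_u|M(u)-\langle f,u\rangle|$.

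By Chebyshev's inequality, one group average errs by more than $4x\bar\sigma\sqrt{N/n}$ with probability at most $1/(4x^2)$. Consequently, for $x\ge e$,
$$
\mathrm P\big(D>4x\bar\sigma\sqrt{N/n}\big)\le k^22^N(4x^2)^{-N/2}\le x^{-4}.
$$
Thus $\mathbb ED^2\le C\bar\sigma^2(\log k)/n$. If fewer than $N$ observations remain, we take $M(u)=0$. Then $D\le B$, and the same bound holds.

Choose $\hat\jmath$ to minimize the score $s_j=\max_u|\langle\hat f_j,u\rangle-M(u)|$. For every $j$,
$$
\|\hat f_{\hat\jmath}-\hat f_j\|\le s_{\hat\jmath}+s_j\le2\|\hat f_j-f\|+2D .
$$
Hence $\|\hat f_{\hat\jmath}-f\|\le3\min_j\|\hat f_j-f\|+2D$. Square this inequality, apply (6.3), and average over $Z$. ∎

**Proof of Proposition 4.5.** Put $\delta^2=c_0\min\{a^2\ell,\sigma^2r/n\}$, and let $f=g_S+a\Phi\theta$ under the sparse prior. Since $\mathbb E\|T\|_{\rm HS}^2=nr$, the event $\|T\|_{\rm HS}^2\le4nr$ has probability at least $3/4$. Fix $(X,Z)$ in this event. We claim that each linear estimator $\hat f=u+AY$ satisfies
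$$
\mathrm P_{S,\theta,\xi}\big(\|\hat f-f\|\le\delta\big)\le\sqrt2\,e^{-\ell/64}. \tag{6.4}
$$

Let $Q$ be $A$ followed by the orthogonal projection onto $W$. The projection of $\hat f-f$ onto $W$ equals
$$
v_S+aM\theta+\sigma Q\xi,\qquad M=(QT-I)\Phi, \tag{6.5}
$$
where $v_S$ depends only on $S$. We distinguish two cases.

*Case 1: $Q$ has at least $r/32$ singular values that are at least $(512n)^{-1/2}$.* Put $j=\lceil r/32\rceil$, condition on $\theta$, and project (6.5) onto the first $j$ left singular vectors of $Q$. The squared norm of the result is at least $\sigma^2|G-v|^2/(512n)$, where $G$ is standard Gaussian in $\mathbb R^j$ and $v$ is fixed. Since $\delta^2\le\sigma^2e^{-3}j/(512n)$, inequality (6.1) bounds the probability in (6.4) by $e^{-j}\le e^{-\ell/32}$.

*Case 2: otherwise.* Write $Q=Q_1+Q_2$, where $\operatorname{rank}Q_1<r/32$ and $\|Q_2\|^2\le1/(512n)$. Then $\|Q_2T\|_{\rm HS}^2\le r/128$, so at most $r/32$ singular values of $Q_2T$ exceed $1/2$. It follows that $\|QTh\|\le\|h\|/2$ on a subspace of $W$ of codimension at most $r/16$. By (4.2) and the min–max principle, at most $r/16$ singular values of $M$ are below $1/2$. Hence
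$$
M^*M\succeq\tfrac14(I-P) \tag{6.6}
$$
for an orthogonal projection $P$ on $\mathbb R^r$ of rank at most $r/16$.

Let $\theta'$ have the same support $S$ as $\theta$ and independent signs, and put $\zeta=(\theta-\theta')/2$. Suppose that, with the same $\xi$, both $\theta$ and $\theta'$ give an error of at most $\delta$. Subtracting the two versions of (6.5) gives $\|M\zeta\|\le\delta/a$. By (6.6),
$$
|\zeta|^2-|P\zeta|^2\le4\delta^2/a^2\le\ell/8 .
$$
Given $(S,\xi)$, the vectors $\theta$ and $\theta'$ are independent. Jensen's inequality therefore yields
$$
\mathrm P\big(\|\hat f-f\|\le\delta\big)^2\le\mathrm P\big(|\zeta|^2\le3\ell/8\big)+\mathrm P\big(|P\zeta|^2\ge\ell/4\big).
$$
The variable $|\zeta|^2$ is binomial with parameters $\ell$ and $1/2$. By Hoeffding's inequality, the first term is at most $e^{-\ell/32}$.

For the second term, let $G$ be standard Gaussian in $\mathbb R^r$, and let $P_{SS}$ be the principal submatrix of $P$ on $S$. Given $S$, the coordinates $\zeta_i$, $i\in S$, are independent and satisfy $\mathbb Ee^{t\zeta_i}\le e^{t^2/4}$. Thus
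$$
\mathbb E\big[e^{|P\zeta|^2/2}\mid S\big]=\mathbb E\big[e^{\langle PG,\zeta\rangle}\mid S\big]\le\det(I-P_{SS}/2)^{-1/2}\le2^{\operatorname{tr}P_{SS}/2}\le\prod_{i\in S}(1+P_{ii}/2).
$$
The last two steps use $(1-x/2)^{-1/2}\le2^{x/2}\le1+x/2$ on $[0,1]$. The indices of $S$ are chosen independently from groups of size $r/\ell$. Hence the product has expectation at most $\exp(\ell\operatorname{tr}P/(2r))\le e^{\ell/32}$. By Markov's inequality, the second term is at most $e^{-\ell/8+\ell/32}\le e^{-\ell/32}$. This proves (6.4).

Finally, $k\sqrt2e^{-\ell/64}\le\sqrt2e^{-2}<1/4$. By the union bound, all $k$ errors exceed $\delta$ with overall probability at least $9/16$. The same bound then holds for some $f$ in the support of the prior. ∎

**Proof of Lemma 4.6.** Put $\omega=\min\{a,\sigma/\sqrt n\}$, and let $h$ be centered Gaussian in $W$ with covariance $\omega^2I$. Write $h=a\Phi t$. By (4.2), each $t_i$ has variance at most one. The inequality of Šidák (1967) for centered Gaussian vectors gives
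$$
\mathrm P\big(\max_i|t_i|\le1\big)\ge\prod_i\mathrm P(|t_i|\le1)\ge2^{-r}.
$$
Let $\nu$ be the law of $h$ conditioned on this event, and let $f=g+h$ with $h\sim\nu$. By (6.1), every ball of squared radius $e^{-8}\omega^2r$ has $\nu$-mass at most $2^re^{-7r/2}\le e^{-2.8r}$.

In each direction, the conditioning truncates $\|h\|$ from above, so $\mathbb E_\nu\|h\|^2\le\omega^2r$. The mutual information $I$ between $h$ and the data is therefore at most $n\mathbb E_\nu\|h\|^2/(2\sigma^2)\le r/2$.

Fano's inequality, in the form given by Chen et al. (2016), states that if all balls of radius $\delta$ have prior mass at most $\pi<1$, then $\mathrm P(\|\hat f-f\|\le\delta)\le(I+\log2)/\log(1/\pi)$. Here the right side is at most $(r/2+\log2)/(2.8r)<1/2$. Since $e^{-8}\ge c_0$, the claim follows. ∎

**Proof of Proposition 4.7.** Put $\delta^2=a^2\ell=\sigma^2r/n$. With probability at least $1/4$, the design satisfies both $\|T\|\le2\sqrt n$ and the norm bound of the ensemble. Fix such a design, and let $f=a\Phi\theta$ under the sparse prior. We test the estimator against
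$$
\chi=\frac f{\delta^2}-\frac{T^*\xi}{\sigma r}.
$$
Direct calculation gives $\mathbb E\langle f,\chi\rangle=1$ and $\mathbb E[\|\chi\|^2\mid S]\le5/\delta^2$.

Fix $A$ with $\|A\|\le\kappa/\sqrt n$. Given $S$, let $x$ collect the $\ell$ signs and the $n$ noise variables. Then $Y=M_1x$ and $\chi=M_2x$ for linear maps satisfying
$$
\|M_1\|\le2a\sqrt n+\sigma\le3\delta\sqrt{n/\ell},\qquad\|M_2\|\le\frac3{\delta\sqrt\ell},\qquad\|M_2\|_{\rm HS}\le\frac{\sqrt5}\delta .
$$
Thus $\langle AY,\chi\rangle=x^\top Nx$, where $N=M_2^*AM_1$ satisfies $\|N\|\le9\kappa/\ell$ and $\|N\|_{\rm HS}\le7\kappa/\sqrt\ell$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives
$$
\mathrm P\big(|x^\top Nx-\operatorname{tr}N|>t\mid S\big)\le2\exp\big(-c\min\{t^2/\|N\|_{\rm HS}^2,\ t/\|N\|\}\big).
$$
With $b_i=\langle AT\varphi_i,\varphi_i\rangle\in[-2\kappa,2\kappa]$, we also have
$$
\operatorname{tr}N=\frac1\ell\sum_{i\in S}b_i-\frac1r\sum_{i=1}^rb_i .
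$$
This is a centered average of $\ell$ independent bounded variables. Hoeffding's inequality gives $\mathrm P(|\operatorname{tr}N|>t)\le2e^{-c\ell t^2/\kappa^2}$.

We take a union bound over the candidates and integrate the tails. For every fixed $Z$,
$$
\mathbb E\max_j|\langle A_jY,\chi\rangle|\le C\kappa\big(\sqrt{L_k/\ell}+L_k/\ell\big)\le\tfrac12,
$$
provided that $C_1$ is large enough. Since $\sum_j|w_j|\le1$, the ensemble satisfies $\mathbb E\langle\hat f,\chi\rangle\le1/2$. Hence $\mathbb E\langle f-\hat f,\chi\rangle\ge1/2$, and the Cauchy–Schwarz inequality gives $\mathbb E\|\hat f-f\|^2\ge\delta^2/20$. Averaging over the design completes the proof. ∎

**Proof of Theorem 3.1.** Write $\Lambda=\Lambda(L_k)$, which we may assume to be positive. Put $m=\lfloor n\Lambda/(2\sigma^2)\rfloor$. By (2.1),
$$
\frac{d_m^2}{\min\{m+1,L_k\}}\ge\frac\Lambda2,\qquad\frac{\sigma^2(m+1)}n\ge\frac\Lambda2. \tag{6.7}
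$$
Take $r$ and $g_i,h_i$ from Lemma 4.2. The functions $\varphi_i=8(g_i-h_i)/d_m$ satisfy (4.2). Put $\ell=\min\{r,\lceil128L_k\rceil\}$ and $a=d_m/(16\ell)$. By convexity, for every set $S$ of $\ell$ indices and all $t_i\in[-1,1]$,
$$
\frac1\ell\sum_{i\in S}\frac{g_i+h_i}2+a\sum_{i\in S}t_i\varphi_i\in\mathcal F .
$$
Since $\ell\le129\min\{m+1,L_k\}$, the inequalities (6.7) give
$$
a^2\ell=\frac{d_m^2}{256\ell}\ge c\Lambda,\qquad\frac{\sigma^2r}n\ge\frac\Lambda{32}.
$$
If $\ell=r$, apply Lemma 4.6. Otherwise, keep only the first $\ell\lfloor r/\ell\rfloor\ge r/2$ functions and apply Proposition 4.5. ∎

**Proof of Theorem 3.2.** Proposition 4.4 with $k=1$ gives, for every $m$,
$$
\mathcal R_1\le C\big(d_m^2+\bar\sigma^2m/n\big). \tag{6.8}
$$
Thus $\mathcal R_1\le C(\bar\sigma^2/\sigma^2)\Lambda(1)$. Both lower bounds follow from Theorem 3.1 and $\Lambda(L_k)\ge\Lambda(1)/L_k$.

For the upper bound, fix $m$ and put $\ell=\lfloor\min\{m+1,L_k\}/(2\log(eM))\rfloor$. It suffices to show that
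$$
\mathcal R_k\le C\Big(\frac{d_m^2\log(eM)}{\min\{m+1,L_k\}}+\frac{\bar\sigma^2m}n\Big).
$$
If $\ell=0$, this follows from (6.8). Otherwise $m\ge1$, $M^\ell\le k$ and $\ell\log M\le m$.

Let $D>d_m$, and let $E$ be the direction space of an affine space of dimension at most $m$ that lies within $D$ of every member of $\mathcal F$. Consider the at most $M^\ell$ spaces $\bar g+E$, where $\bar g$ is an average of $\ell$ centers. Every $f\in\mathcal F$ is within $\sigma/\sqrt n$ of a convex combination $f'$ of centers. Sampling $\ell$ centers from this combination and projecting onto $E^\perp$ gives $\mathbb E\operatorname{dist}(f',\bar g+E)^2\le D^2/\ell$. Apply Proposition 4.4 to these spaces and let $D\downarrow d_m$. ∎

**Proof of Theorem 3.3.** We begin with the upper bound. We may assume $k\le e^{m_0}$, because replacing a larger $k$ by $\lfloor e^{m_0}\rfloor$ does not change $m_*$. Draw $V_1,\dots,V_k$ independently and uniformly from the family in Proposition 4.1.

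As in the analysis of random trees by Hang et al. (2019, Proposition 4.1), the best candidate is poor only if all $k$ independent draws are poor. For fixed $f$, all draws miss the best space with probability at most $(1-k^{-1/2})^k\le e^{-\sqrt k}$. Hence
$$
\mathbb E\min_j\operatorname{dist}(f,V_j)^2\lesssim\big(1+L_k^\tau e^{-\sqrt k}\big)\rho(L_k)\lesssim\rho(L_k).
$$
Since $\log k\le m_*$, Proposition 4.4 and (4.1) give $\mathcal R_k\lesssim\rho(L_k)$.

For the lower bound in case (b), we show that $\Lambda(L)\gtrsim\rho(L)$ for every $L\ge1$. If $m+1\le m_*$, then $\min\{m+1,L\}\le L'$. By Lemma 4.3 and (4.1), the first term in (2.1) is $\gtrsim m_*/n$. If $m+1>m_*$, then $m\ge m_*/2$, and the second term is $\gtrsim m_*/n$. Theorem 3.1 now applies.

In case (a), for every $x\ge1$ there is a level $i$ with $2^{id}\lesssim x$ that contains at least $2x$ disjointly supported wavelets. There is a constant $c_2>0$, depending on the class, such that a combination of $\ell$ of these wavelets with coefficients in $[-a,a]$ belongs to $\mathcal F$ whenever
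$$
a^2\ell\le c_2\,x^{-2\gamma/d}\ell^{-\tau}. \tag{6.9}
$$
First take $x=m_0$ and $r=\ell=\lceil m_0\rceil$, with equality in (6.9). Lemma 4.6 gives
$$
\mathcal R_\infty\gtrsim m_0/n. \tag{6.10}
$$
This suffices when $\lceil128L_k\rceil>m_0$, because then $m_*\lesssim m_0$. Otherwise take $x=m_*$, $\ell=\lceil128L_k\rceil$ and $r=\ell\lfloor m_*/\ell\rfloor$, again with equality in (6.9). Proposition 4.5 and (4.1) give $\mathcal R_k\gtrsim m_*/n$. ∎

**Proof of Theorem 3.4.** Let $\mu_n$ be the empirical measure of the design, and put $\nu=\frac12(\mu+\mu_n)\otimes\mu_n$. For $0<\varepsilon\le1$, a $[-1,1]$-valued class of pseudo-dimension at most $q$ has $\varepsilon$-packing numbers at most $(2/\varepsilon)^{Cq}$ in $L_2(\nu)$ (Haussler, 1992).

Choose an $\varepsilon$-net of $\mathcal K$ greedily from its countable subfamily, and an $\varepsilon$-net for $\lambda_0/\lambda\in(0,1]$. This gives at most $k=\lceil(2/\varepsilon)^{Cq}\rceil$ pairs $(K',\lambda')$, which depend measurably on $X$ alone. Every $K/\lambda$ is within $2\varepsilon/\lambda_0$ of some $K'/\lambda'$ in $L_2(\nu)$.

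Write $\hat f_{K,\lambda}=S(\mathbf K/\lambda+I)^{-1}Y$, where $S\alpha=\sum_i\alpha_iK(\cdot,X_i)/\lambda$. Bounding operator norms by Hilbert–Schmidt norms gives
$$
\|S\|\le\frac{\sqrt n}{\lambda_0},\qquad\|S-S'\|\le\frac{2\sqrt{2n}\,\varepsilon}{\lambda_0},\qquad\Big\|\frac{\mathbf K}\lambda-\frac{\mathbf K'}{\lambda'}\Big\|\le\frac{2\sqrt2\,n\varepsilon}{\lambda_0}.
$$
Both inverses have norm at most one. Also, $|Y|\le2\bar\sigma\sqrt n$ with probability at least $3/4$. On this event, the resolvent identity yields
$$
\|\hat f_{K,\lambda}-\hat f_{K',\lambda'}\|\le12n^2\bar\sigma\varepsilon/\lambda_0^2 .
$$

Let $c\le1$ be the constant of Theorem 3.1, and take $\varepsilon=\sqrt c\,\sigma\lambda_0^2/(24\bar\sigma n^{5/2})$. Then $L_k\le CL$. The assumption on $d_0$ gives $\Lambda(L_k)\ge\sigma^2/n$, so the last display is at most $\frac12\sqrt{c\Lambda(L_k)}$. Rounding $(\hat K,\hat\lambda)$ to the net produces a $k$-tuned estimator. Theorem 3.1 and the triangle inequality prove (i).

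For (ii), apply (i) to a pair $(\hat K,\hat\lambda)$ drawn from its posterior distribution. Given this pair and the data, $g$ is Gaussian with mean $\hat f_{\hat K,\hat\lambda}$. By symmetry about the mean, $\|g-f\|\ge\|\hat f_{\hat K,\hat\lambda}-f\|$ with conditional probability at least $1/2$. ∎

**Proof of Theorem 3.5.** Put $L=\kappa^2L_k$, $m_*=m_*(L)$ and $\ell=\lceil C_1L\rceil$. Let $c_3\in(0,1]$ be a small constant depending on $\sigma$ and the class. If $\ell>c_3m_0$, or if $n$ is below a fixed constant, then $\rho(L)\lesssim m_0/n$ and (6.10) suffices.

Otherwise put $r=\ell\lfloor c_3m_*/\ell\rfloor\ge c_3m_*/2$. Take $r$ disjointly supported wavelets from the level corresponding to $x=m_*$. By (4.1), the choice $a^2\ell=\sigma^2r/n$ satisfies (6.9) if $c_3$ is small enough.

The vectors $T\varphi_i$ are orthogonal, and each $|T\varphi_i|^2$ has mean $n$ and variance $\lesssim nm_*$. Chebyshev's inequality and the union bound give
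$$
\mathrm P\big(\|T\|>2\sqrt n\big)\lesssim m_*^2/n\le n^{\frac{2d}{2\gamma+d}-1}.
$$
The right side tends to zero because $\gamma>d/2$. Proposition 4.7 therefore gives a worst-case risk $\gtrsim m_*/n\asymp\rho(L)$. ∎

## 7 Conclusion

We have quantified what data-driven selection adds to linear estimation. Over a uniformly bounded convex class, $k$ candidates reduce the worst-case risk by a factor of order at most $\log(ek)$. Polynomial separations from kernel methods over such classes therefore survive cross-validation over polynomially many candidates, as well as kernel learning and hierarchical priors under the conditions of Theorem 3.4. For Besov balls and shallow ReLU networks, we determined the whole transition from the linear rate to the minimax rate. It remains open to characterize $\mathcal R_k$ up to constants for every convex class, and to extend the ensemble bound beyond Besov balls.
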